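# How much can transition counts improve on histogram reweighting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete transition-based reweighting analysis method (dTRAM) uses the time correlations in trajectories from several thermodynamic states, while the weighted histogram analysis method (WHAM) ignores them. We ask how much variance this can save. We bound the ratio of the two asymptotic variances for all observables at once, in terms of the relaxation within each state and the differences between the dynamics of the states. For overdamped umbrella sampling in convex windows of bounded condition number, WHAM is nearly optimal among all regular estimators. With $K$ equally long runs it loses at most a factor $O(\log K)$, whatever the dimension, the placement of the windows and their overlap. This order is attained. On a regular one-dimensional grid the loss is bounded for every spacing and every $K$. In contrast, barriers inside the windows can produce a loss that is exponential in the barrier height.

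## I. Introduction

Rare events make direct simulation an inefficient way to compute equilibrium properties. Umbrella sampling and related methods therefore simulate several biased systems and recombine the data. This is usually done with WHAM [2] or its binless form, the multistate Bennett acceptance ratio [3]. Both are asymptotically optimal for independent samples [3,4], but simulated trajectories are correlated.

Transition-based estimators use these correlations. Wu, Mey, Rosta and Noé [1] derived dTRAM by maximizing the likelihood of reversible Markov models whose stationary distributions are related by known biases. They showed that it contains WHAM as a special case, and found large improvements in two model systems. Related estimators are given in Refs. [5,6]. This leaves a quantitative question: how large can the improvement be, and what must be true of a simulation for it to be large?

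The error of histogram methods for correlated data has been studied by itself. Geyer [7] and Li, Van Koten, Dinner and Thiede [8] gave central limit theorems, and Doss and Tan [9] optimized scalar weights for the trajectories. Dinner et al. [10] and Lee, Santana-Gijzen and Weare [11] bounded the error of umbrella sampling in terms of mixing and overlap. Micaletto [12] expressed the variance through a resistor network of overlaps. These results do not bound the loss relative to the best possible analysis of correlated data.

The only general comparison we know is the Kantorovich bound for ordinary versus generalized least squares [13]. Here it grows like the ratio of the slowest to the fastest relaxation time. It therefore diverges as the bins and the lag time are refined, and says nothing for a diffusion.

In the present paper we prove comparisons that survive this limit. Theorem 1 replaces the fastest relaxation rate by the rate at which a trajectory reveals which bias it is subject to. Theorem 2 shows that arbitrarily poor overlap costs at most a logarithm. Theorem 3 applies both results to harmonic umbrellas and shows that the logarithm is necessary. The proofs are given in the appendices.

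## II. Efficiency of WHAM relative to dTRAM

### A. Asymptotic variances

We consider $K\ge2$ independent trajectories. Trajectory $k$, also called window $k$, has length $w_kN$ and samples $\pi_k\propto\gamma_k\pi$. The bias factors $\gamma_k>0$ are known and $\pi$ is unknown. The fractions $w_k>0$ sum to one and are fixed as $N\to\infty$. We treat two models together.

*Discrete model.* As in Ref. [1], there are finitely many configuration states, and integrals denote sums. The transition matrix $P_k=(p^{(k)}_{ij})$ is irreducible and reversible with respect to $\pi_k>0$. We assume that its eigenvalues are nonnegative, as holds for lazy chains and for reversible jump processes observed at a lag time. Put $L_k=I-P_k$ and $\mathcal E_k(g,h)=\int g\,(L_kh)\,\pi_k$.

*Continuous model.* Here $\pi\propto e^{-u}$ and $\gamma_k=e^{-b_k}$ are smooth on $\mathbb R^d$, the gradients $\nabla(b_k-b_l)$ are bounded, and
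$$dX_t=-\nabla(u+b_k)\,dt+\sqrt2\,dW_t .$$
Put $\mathcal E_k(g,h)=\int\nabla g\cdot\nabla h\;\pi_k$. Test functions are bounded and $C^1$, with bounded gradient. WHAM now means its binless form.

For a family $g=(g_1,\dots,g_K)$ let $\mathcal E(g,g')=\sum_kw_k\mathcal E_k(g_k,g'_k)$ and $\mathcal E(g)=\mathcal E(g,g)$. A single function $h$ stands for the family $(h,\dots,h)$. We assume a spectral gap $\delta>0$, so that $\delta\operatorname{Var}_{\pi_k}(h)\le\mathcal E_k(h,h)$ for every $k$. Define
$$\rho_k=w_k\pi_k,\qquad \rho=\sum_k\rho_k,\qquad q_k=\frac{\rho_k}{\rho},\qquad m_{kl}=\rho\,q_kq_l,\qquad O_{kl}=\int m_{kl}.$$
Thus $q_k(x)$ is the probability that a sample at $x$ came from window $k$, and $O$ is the symmetrized overlap matrix.

The quantity to be estimated changes by $\langle f,\eta\rangle=\int f\eta$, to first order, when $\pi$ is replaced by $\pi e^{\eta}$. For the expectation of $F$ we have $f=\pi\,(F-\pi(F))$. For the free energy difference between two windows, $f=\pi_k-\pi_l$. We allow any $f\ne0$ with $\int f=0$ and $\int f^2/\rho<\infty$.

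Let $\varphi$ solve
$$\sum_k\rho_k\varphi_k=f,\qquad \varphi_k:=\varphi-\pi_k(\varphi).\tag{1}$$
A solution exists because substituting $\varphi=f/\rho+\sum_kq_k\pi_k(\varphi)$ reduces (1) to a Laplace equation on $K$ nodes with conductances $O_{kl}>0$. Set
$$V_*=\sup_h\frac{\langle f,h\rangle^2}{\mathcal E(h)},\qquad V_W=\sup_g\frac{\big(\sum_k\int\rho_k\varphi_kg_k\big)^2}{\mathcal E(g)}.\tag{2}$$

These numbers determine the asymptotic variances $\sigma^2$ of $\sqrt N$ times the estimation error. The identification uses standard arguments and is given in Appendix A.1.

**Proposition 1.** In the discrete model,
$$V_W\le\sigma^2_{\rm WHAM}\le2V_W,\qquad V_*\le\sigma^2_{\rm dTRAM}\le2V_*.$$
The bound $\sigma^2_{\rm dTRAM}\ge V_*$ also holds with sliding-window counts at any lag, and for any coarser bins on which the $\gamma_k$ and $f/\pi$ are constant. In the continuous model, $\sigma^2_{\rm WHAM}=2V_W$, and no regular estimator based on the trajectories has asymptotic variance below $2V_*$.

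We therefore study the loss factor
$$R=\sup_f\;V_W/V_*\;\ge1 .$$
In the discrete model, dTRAM reduces the variance of WHAM by a factor of at most $2R$. In the continuous model, no regular estimator reduces it by more than $R$.

### B. A large gain requires slow relaxation or dissimilar dynamics

To compare the dynamics of different windows at the same configuration, we introduce drift vectors $B_k$. In the continuous model, $B_k=\nabla b_k$. In the discrete model,
$$B_k(i)=\Big(p^{(k)}_{ij}\sqrt{2/\bar p_{ij}}\Big)_{j\ne i},\qquad \bar p_{ij}=\sum_kq_k(i)\,p^{(k)}_{ij},$$
where entries with $\bar p_{ij}=0$ are omitted. Let $\Lambda$ be the supremum over $x$ of the largest eigenvalue of the covariance matrix of $B_k(x)$, with $k$ drawn from $q(x)$.

**Theorem 1.** In both models, $R\le1+\Lambda/\delta$.

Only windows that actually populate a configuration contribute appreciably to the covariance there. In the discrete model,
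$$\Lambda\le2\max_i\sum_{j\ne i}\frac{\operatorname{Var}_{k\sim q(i)}\,p^{(k)}_{ij}}{\bar p_{ij}},\tag{3}$$
which measures how much one transition reveals about $k$. Both (3) and $\delta$ can be estimated from the output of dTRAM.

### C. Poor overlap costs at most a logarithm

When windows barely overlap, $\Lambda$ is large in the gaps between them. One might expect transition counts to be especially valuable there. The next result limits their value.

Let $D_{kl}=\sup_x|B_k(x)-B_l(x)|$ and $w_{\min}=\min_kw_k$. Write $\operatorname{Ent}_\pi(G)=\pi(G\ln G)-\pi(G)\ln\pi(G)$.

**Theorem 2.** Suppose that every window satisfies the logarithmic Sobolev inequality
$$\operatorname{Ent}_{\pi_k}(h^2)\le\frac2\alpha\,\mathcal E_k(h,h),\tag{4}$$
and that
$$D_{kl}^2\le\Gamma\ln(1/O_{kl})\qquad(k\ne l).\tag{5}$$
Then, in both models,
$$R\le1+16\,\frac\Gamma\alpha\,\ln\frac1{w_{\min}}.$$

Condition (5) says that windows with very different drifts have small overlap. No lower bound on any overlap is required. For runs of equal length the logarithm is $\ln K$.

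## III. Results

### A. Illustrative example

We first show that slow relaxation can produce a large gain. Take three states of equal probability and two windows with $w_1=w_2=1/2$. The biases act only on unresolved barrier tops, so both $\pi_k$ are uniform. In window 1, the moves $1\leftrightarrow2$ have probability $1/4$ and the moves $2\leftrightarrow3$ have probability $\varepsilon\le1/4$. Window 2 is the mirror image. All remaining probability is on the diagonal.

For $f=(1,0,-1)$, the suprema in (2) are resistances in series:
$$V_W=12+\frac3\varepsilon,\qquad V_*=\frac{2}{1/24+\varepsilon/6}\le48 .$$
By Proposition 1, dTRAM reduces the variance by a factor of at least $1/(32\varepsilon)$. This is exponential in the barrier height $\ln(1/\varepsilon)$. Giving the histograms weights $\omega$ and $1-\omega$ does not help, because it multiplies $V_W$ by $2\omega^2+2(1-\omega)^2\ge1$.

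Here $\Lambda\le1$ and $\delta\ge\varepsilon$, so the dependence on $\delta$ in Theorem 1 has the correct order.

### B. Umbrella sampling

Now consider the continuous model with harmonic umbrellas and convex biased potentials:
$$b_k(x)=\frac\kappa2|x-z_k|^2,\qquad 0<\alpha I\preceq\nabla^2u+\kappa I\preceq\beta I.\tag{6}$$
The unbiased potential may have many wells, provided that the umbrellas are stiff enough for (6) to hold.

**Theorem 3.** Assume (6).

(a) For every dimension, all centers $z_k$ and all run lengths,
$$R\le1+128\,\frac\beta\alpha\,\ln\frac1{w_{\min}}.$$

(b) Let $d=1$, let the runs have equal length, and let the centers have equal spacing $s$. Then
$$R\le1+\frac{(\sqrt\beta+\kappa s/2)^2}{\alpha}\qquad\text{and}\qquad R\le C\,(\beta/\alpha)^2,$$
where $C$ is a universal constant.

(c) There are examples with $d=1$, $\alpha=\beta$, three windows and $w_{\min}\to0$ in which $R\ge\frac1{20}\ln(1/w_{\min})$. There are also examples with $d=1$, $\alpha=\beta$, equal run lengths and $K\to\infty$ in which $R\ge\frac1{20}\ln K$.

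Suppose, for instance, that $\alpha=\beta$ and that the means of neighboring windows are one standard deviation apart. Part (b) gives $R\le3.25$, so no regular estimator can shrink the asymptotic error bars of WHAM by more than a factor of $1.81$. At a spacing of two standard deviations, $R\le5$.

The example in (c) has two distant windows and a short run halfway between them. WHAM relies too heavily on the short run when it estimates the free energy difference between the outer windows. On a sufficiently fine grid, dTRAM itself realizes a gain of logarithmic order in this example (Appendix B).

## IV. Conclusions

We have determined the order of the variance that can be saved by using transitions in overdamped umbrella sampling. For well-conditioned convex windows, the saving is bounded on a regular one-dimensional grid. For an arbitrary design it is at most logarithmic, and this is sharp. Transition counts therefore do little to compensate for poor overlap. They can compensate for barriers inside the windows. Both model systems in which Ref. [1] found large improvements contain such barriers.

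These statements concern asymptotic variances for independent reversible trajectories. They do not cover the transient bias of short runs, which is a separate reason to use dTRAM. The constants $\delta$ and $\alpha$ refer to all degrees of freedom, so a slow coordinate orthogonal to the umbrellas weakens the bounds. The numerical constants in Theorems 2 and 3 have not been optimized.

## Appendix A: Derivations and proofs

### A.1 Asymptotic variances

Let $\hat\mu_k$ be the empirical distribution of trajectory $k$, and write the estimate as $\hat\pi=\pi e^\eta$. Both estimators will be shown to have an error of the form
$$\sum_kw_k(\hat\mu_k-\pi_k)(\chi_k)+o_P(N^{-1/2}),\qquad \pi_k(\chi_k)=0,\quad\sum_k\rho_k\chi_k=f.\tag{7}$$

In the discrete model put $M_k=(I-P_k)(I+P_k)^{-1}$. The central limit theorem for reversible chains gives, for an error of the form (7),
$$\sigma^2=\sum_k\int\rho_k\,\chi_kM_k^{-1}\chi_k,\tag{8}$$
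with inverses taken on functions of mean zero. The eigenvalue assumption gives $L_k/2\preceq M_k\preceq L_k$. Cauchy–Schwarz then yields $\langle f,h\rangle^2\le\sigma^2\mathcal E(h)$ for all $h$. Thus every estimator of the form (7) has $\sigma^2\ge V_*$.

*WHAM.* Its equations are $\sum_kw_k\hat\mu_k=\sum_kw_k\hat\pi_k$, with $\hat\pi_k\propto\gamma_k\hat\pi$. Their linearization is
$$\sum_kw_k(\hat\mu_k-\pi_k)=\sum_k\rho_k\,(\eta-\pi_k(\eta)).$$
Integrating against $\varphi$ gives (7) with $\chi_k=\varphi_k$. Since $V_W=\sum_k\int\rho_k\varphi_kL_k^{-1}\varphi_k$, Eq. (8) lies between $V_W$ and $2V_W$.

*dTRAM.* Let $c^{(k)}_{ij}$ be the transition counts, $v^{(k)}_i$ the Lagrange multipliers, and $y^{(k)}_i=v^{(k)}_i/(\gamma_k(i)\hat\pi_i)$. The equations of Ref. [1] are equivalent to
$$v^{(k)}_i=\sum_j\big(c^{(k)}_{ij}+c^{(k)}_{ji}\big)\frac{y^{(k)}_i}{y^{(k)}_i+y^{(k)}_j},\qquad\sum_kv^{(k)}_i=\sum_{k,j}c^{(k)}_{ij}.$$
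Write $v^{(k)}_i=N\rho_k(i)e^{\xi_k(i)}$ and $\sum_jc^{(k)}_{ij}=N\rho_k(i)(1+\zeta_k(i))$. The row and column sums of each count matrix differ by $O(1)$, and $c^{(k)}_{ij}=N\rho_k(i)p^{(k)}_{ij}+O_P(\sqrt N)$. The linearized equations are therefore
$$\xi_k=\zeta_k+\tfrac12L_k(\xi_k-\eta),\qquad\sum_k\rho_k(\xi_k-\zeta_k)=0 .$$
The first gives $\xi_k-\zeta_k=M_k(\zeta_k-\eta)$. The second becomes
$$H\eta=\sum_k\rho_kM_k\zeta_k,\qquad H=\sum_k\operatorname{diag}(\rho_k)M_k .$$

The matrix $H$ is symmetric and its kernel consists of the constants. After normalizing $\hat\pi$, the implicit function theorem gives an isolated solution with this expansion, with probability tending to one. This solution is a saddle point of the convex–concave function in Appendix A.3 of Ref. [1]. Saddle points form a convex set, so it is the unique dTRAM estimate.

If $H\psi=f$, we obtain (7) with $\chi_k=M_k\psi$. Hence
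$$\sigma^2_{\rm dTRAM}=\langle\psi,H\psi\rangle=\sup_h\frac{\langle f,h\rangle^2}{\langle h,Hh\rangle}\le2V_*.$$

The linearization used only the approximate balance of the counts and their convergence, at rate $N^{-1/2}$, to a symmetric limit. It therefore also gives an expansion (7) for coarser bins and longer lags. This proves $\sigma^2_{\rm dTRAM}\ge V_*$ in those cases.

*Continuous model.* For binless WHAM, the expansion (7) with $\chi_k=\varphi_k$ is the known linearization [7; 8, Theorem IV.1]. A time average of $\varphi_k$ has asymptotic variance $2\sup_g\pi_k(\varphi_kg)^2/\mathcal E_k(g,g)$ [14]. This gives $\sigma^2_{\rm WHAM}=2V_W$.

By Girsanov's formula, the submodel $u-th$ has Fisher information $N\mathcal E(h)/2$ to leading order and is locally asymptotically normal [15]. The target has derivative $\langle f,h\rangle$ along it. Hájek's convolution theorem bounds the variance of a regular estimator below by $2\langle f,h\rangle^2/\mathcal E(h)$. Taking the supremum over $h$ completes the proof. ∎

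For a single reversible chain, the corresponding efficiency theory is due to Greenwood and Wefelmeyer [16].

### A.2 Reduction to a fitting problem, and proof of Theorem 1

We bound $R$ by the Dirichlet energy of a least-squares fit. This resembles the $H^1$-stability problem for $L^2$ projections in finite element theory [17].

Given a family $g$, subtract constants so that $\pi_k(g_k)=0$. This does not change $\mathcal E(g)$. Choose offsets $\lambda_k$ minimizing
$$\sum_{k<l}\int m_{kl}\,(g_k-g_l+\lambda_k-\lambda_l)^2,\tag{9}$$
and put
$$h=\sum_kq_k(g_k+\lambda_k),\qquad r_k=g_k+\lambda_k-h .$$
By construction $\sum_k\rho_kr_k=0$ pointwise. The normal equations for (9) give $\int\rho_kr_k=0$. The minimum of (9) equals $\sum_k\int\rho_kr_k^2$, so comparison with $\lambda=0$ gives
$$\sum_k\int\rho_kr_k^2\le\sum_{k<l}\int m_{kl}(g_k-g_l)^2\le\sum_k\int\rho_kg_k^2\le\frac{\mathcal E(g)}\delta.\tag{10}$$
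Define
$$J(g)=\int\rho\,\Big|\sum_kq_kr_kB_k\Big|^2 .$$

**Lemma 1.** If $J(g)\le b\,\mathcal E(g)$ for all $g$, then $R\le1+b$.

**Proof.** The two properties of $r$ imply $\sum_k\int\rho_k\varphi_kr_k=0$. By (1),
$$\sum_k\int\rho_k\varphi_kg_k=\langle f,h\rangle .$$
In view of (2), it suffices to prove $\mathcal E(h)\le(1+b)\mathcal E(g)$.

In the discrete model, define $\nabla h(i)=\big(\sqrt{\bar p_{ij}/2}\,(h_i-h_j)\big)_{j\ne i}$. In both models we then have
$$\mathcal E(h)=\int\rho|\nabla h|^2,\qquad\mathcal E(r,h)=\int\rho\sum_kq_kr_k\,B_k\cdot\nabla h .\tag{11}$$
In the discrete model, the second identity follows from $L_kh=B_k\cdot\nabla h$. In the continuous model, differentiating $\sum_k\rho_kr_k=0$ gives $\sum_k\rho_k\nabla r_k=\sum_k\rho_kr_k\nabla b_k$, which proves it.

We may assume $\mathcal E(h)>0$. Put $t=\mathcal E(h)^{1/2}$ and $y=\mathcal E(g,h)/t$. Since $\mathcal E(g,h)=t^2+\mathcal E(r,h)$, Eq. (11) gives $t\le y+\sqrt{J(g)}$.

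The family $g-(y/t)h$ has the same residual $r$, and its energy is $\mathcal E(g)-y^2$. Applying the hypothesis to this family and then using Cauchy–Schwarz,
$$t\le y+\sqrt{b\,(\mathcal E(g)-y^2)}\le\sqrt{(1+b)\,\mathcal E(g)}.\qquad∎$$

Because $\sum_kq_kr_k=0$, the vector $\sum_kq_kr_kB_k$ is a covariance under $q$. Its squared length is at most $\Lambda\sum_kq_kr_k^2$. By (10), $J(g)\le(\Lambda/\delta)\,\mathcal E(g)$, which proves Theorem 1. ∎

### A.3 Proof of Theorem 2

The same covariance equals $\sum_{k<l}q_kq_l(r_k-r_l)(B_k-B_l)$. Since $\sum_{k<l}q_kq_l\le1/2$,
$$J(g)\le\frac12\sum_{k<l}D_{kl}^2\int m_{kl}(r_k-r_l)^2 .\tag{12}$$
We first estimate such sums with $g$ in place of $r$, and then account for the offsets. Recall that (4) implies a spectral gap, so we may take $\delta=\alpha$.

**Lemma 2.** Assume (4). Let $A_{kl}=A_{lk}\ge0$, and suppose that $1+\sum_{l\ne k}e^{A_{kl}}O_{kl}/w_k\le\Theta$ for every $k$. If all $\pi_k(g_k)=0$, then
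$$\sum_{k<l}A_{kl}\int m_{kl}(g_k-g_l)^2\le\frac2\alpha\,(2+\ln\Theta)\,\mathcal E(g).$$

**Proof.** Put $F_k=\sum_{l\ne k}q_lA_{kl}$. The left side is at most $2\sum_kw_k\,\pi_k(g_k^2F_k)$.

Jensen's inequality gives $e^{F_k}\le q_k+\sum_{l\ne k}q_le^{A_{kl}}$. Since $\pi_k(q_l)=O_{kl}/w_k$, we get $\pi_k(e^{F_k})\le\Theta$. The variational inequality for entropy gives
$$\pi_k(g_k^2F_k)\le\operatorname{Ent}_{\pi_k}(g_k^2)+\pi_k(g_k^2)\ln\Theta .$$
Now apply (4) and the spectral gap. ∎

Regard the pairs $e=\{k<l\}$ as the edges of a resistor network with conductances $O_e\in(0,1)$. Let $Y$ be the orthogonal projection onto the vectors of the form $\big(\sqrt{O_{kl}}\,(\lambda_k-\lambda_l)\big)_{k<l}$, and let $Q=I-Y$. The next proof uses the conjugation argument of Coifman, Rochberg and Weiss [18].

**Lemma 3.** Let $A=\operatorname{diag}(\ln(1/O_e))$. For every vector $X$,
$$\langle QX,AQX\rangle\le\langle X,AX\rangle+8\mathrm e\,(\ln K)\,|X|^2 .$$

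**Proof.** Let $\mathcal L$ be the network Laplacian and $\iota_e$ the signed incidence vector of $e$. Then
$$Y_{ee'}=\sqrt{O_eO_{e'}}\;\iota_e^{\mathsf T}\mathcal L^+\iota_{e'} .$$
The potential $\mathcal L^+\iota_{e'}$ takes its extreme values at the ends of $e'$. Their difference is the effective resistance across $e'$, which is at most $1/O_{e'}$. By symmetry, $|\iota_e^{\mathsf T}\mathcal L^+\iota_{e'}|\le1/\max(O_e,O_{e'})$. Therefore
$$|Y_{ee'}|\le\exp\big(-\tfrac12|A_e-A_{e'}|\big).$$

Consider the entire matrix function $\Phi(z)=\mathrm e^{zA}Y\mathrm e^{-zA}$. Its operator norm is at most $1$ on $\operatorname{Re}z=0$. On $|\operatorname{Re}z|\le1/2$ its entries have modulus at most $1$, so its norm is at most $K^2$. The three-lines theorem gives $\|\Phi(z)\|\le K^{4|\operatorname{Re}z|}$ on this strip.

Cauchy's estimate on the circle of radius $1/(4\ln K)<1/2$ now yields
$$\|AQ-QA\|=\|\Phi'(0)\|\le4\mathrm e\ln K .$$
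Finally, since $Q$ is an orthogonal projection,
$$\begin{aligned}\langle QX,AQX\rangle&=\langle QX,AX\rangle+\langle QX,(AQ-QA)X\rangle\\&\le\tfrac12\langle QX,AQX\rangle+\tfrac12\langle X,AX\rangle+4\mathrm e\,(\ln K)|X|^2 .\qquad∎\end{aligned}$$

To prove the theorem, set $X_{kl}=O_{kl}^{-1/2}\int m_{kl}(g_k-g_l)$. The minimizer of (9) satisfies
$$\sqrt{O_{kl}}\,(\lambda_k-\lambda_l)=-(YX)_{kl}.\tag{13}$$
Consequently,
$$\int m_{kl}(r_k-r_l)^2=\int m_{kl}(g_k-g_l)^2-X_{kl}^2+(QX)_{kl}^2 .$$
By Cauchy–Schwarz and (10), $|X|^2\le\mathcal E(g)/\alpha$.

Put $\ell=\ln(1/w_{\min})\ge\ln K\ge\ln2$ and $A_{kl}=\ln(1/O_{kl})$. Lemma 2 applies with $\Theta=w_{\min}^{-2}$, because $1+(K-1)/w_{\min}\le w_{\min}^{-2}$. Together with Lemma 3 it gives
$$\sum_{k<l}A_{kl}\int m_{kl}(r_k-r_l)^2\le\frac{4+4\ell+8\mathrm e\ell}{\alpha}\,\mathcal E(g)\le\frac{32\ell}\alpha\,\mathcal E(g).$$
Equations (5) and (12) imply $J(g)\le16(\Gamma\ell/\alpha)\,\mathcal E(g)$. Lemma 1 completes the proof. ∎

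### A.4 Harmonic windows with arbitrary centers

By the Bakry–Émery criterion [19], the lower bound in (6) implies (4). Write
$$\pi_k(x)=\exp\big(\theta_k\cdot x-u(x)-\tfrac\kappa2|x|^2-\Psi(\theta_k)\big),\qquad\theta_k=\kappa z_k .$$
Then $D_{kl}=|\theta_k-\theta_l|$, and $\nabla^2\Psi$ is the covariance matrix of $x$.

For a density $e^{-V}$ with $\nabla^2V\preceq\beta I$ and a unit vector $v$, integration by parts gives
$$\operatorname{Cov}(v\cdot x,\;v\cdot\nabla V)=1,\qquad\operatorname{Var}(v\cdot\nabla V)\le\beta .$$
Hence $\nabla^2\Psi\succeq I/\beta$. It follows that
$$O_{kl}\le\frac12\int\sqrt{\rho_k\rho_l}=\frac{\sqrt{w_kw_l}}2\,e^{\Psi(\frac{\theta_k+\theta_l}2)-\frac{\Psi(\theta_k)+\Psi(\theta_l)}2}\le\frac{\sqrt{w_kw_l}}2\,e^{-D_{kl}^2/(8\beta)}.\tag{14}$$
Thus (5) holds with $\Gamma=8\beta$, and Theorem 2 gives Theorem 3(a). ∎

### A.5 Equally spaced windows

Put $D=\kappa s$ and $\nu=D^2/\beta$, so that $D_{kl}=D|k-l|$. For fixed $x$, the sequence $W(k)=-\ln q_k(x)$ equals $\Psi(\theta_k)-\theta_kx$ plus a constant. Its second differences are therefore at least $\nu$.

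*First bound.* Let $i$ minimize $W$, and set $W=\infty$ outside $\{1,\dots,K\}$. Choose $\vartheta\in[0,1]$ with
$$W(i+1)-W(i)\ge\nu\vartheta,\qquad W(i-1)-W(i)\ge\nu(1-\vartheta).$$
Put $\bar k=i+\frac12-\vartheta$ and $y_k=(|k-\bar k|-\frac12)_+$.

For $k\ne i$, let $k'$ be the neighbor of $k$ toward $i$. Then $q_{k'}\ge q_ke^{\nu y_k}\ge q_k(1+\nu y_k)$, so
$$\nu\sum_kq_ky_k^2\le\sum_{k\ne i}y_k(q_{k'}-q_k)\le1 .$$
The last step holds because, after summation by parts, every $q_k$ has coefficient at most one.

Thus $\operatorname{Var}_q(k)^{1/2}\le\frac12+\nu^{-1/2}$, and $\Lambda\le(D/2+\sqrt\beta)^2$. Theorem 1 gives the first bound in Theorem 3(b).

*Second bound.* If $D\le2\beta/\sqrt\alpha$, the first bound gives $R\le1+4(\beta/\alpha)^2$. Assume from now on that $D>2\beta/\sqrt\alpha$, so that $\nu\ge4$. Below, $C$ denotes universal constants. We claim that, for every $j<K$,
$$\sum_{k\le j<l}(l-k)^3\,O_{kl}\le C\,O_{j,j+1}.\tag{15}$$

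Let $x_j=(\Psi(\theta_{j+1})-\Psi(\theta_j))/D$ be the point where $\pi_j=\pi_{j+1}$, and put $x_0=-\infty$, $x_K=\infty$. Since $\Psi''\ge1/\beta$, consecutive points are at least $D/\beta\ge2/\sqrt\alpha$ apart. Moreover, $x_j$ exceeds the mean of $\pi_j$ by at least $D/(2\beta)\ge1/\sqrt\alpha$.

Write $\pi_j\propto e^{-V}$ and let $x^*$ be its mode. Integration by parts gives
$$1=\pi_j\big((x-x^*)V'\big)\ge\alpha\,\pi_j\big((x-x^*)^2\big).$$
Hence the mean is within $1/\sqrt\alpha$ of the mode, and $x_j\ge x^*$. For $x\ge x_j$ and $t\ge0$ it follows that $\pi_j(x+t)\le e^{-\alpha t^2/2}\pi_j(x)$. Therefore
$$\int_{x_{j+n}}^\infty\rho_j\le e^{-2n^2}\int_{x_j}^\infty\rho_j\qquad(0\le n\le K-j).\tag{16}$$

On $I_i=(x_{i-1},x_i]$, the index $i$ minimizes $W$. Thus $q_{i\pm n}\le e^{-2n(n-1)}q_i$ and $q_i\ge1/4$. If $i>j$ and $k\le j$, then also $q_k\le e^{-4(j-k)}q_j$. Using $l-k\le(1+j-k)(i-j)(1+|l-i|)$, we obtain
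$$\sum_{k\le j<l}(l-k)^3q_kq_l\le C(i-j)^3q_j\qquad\text{on }I_i,\ i>j .$$

By (16), the part of the left side of (15) that comes from $x>x_j$ is at most $C\int_{x_j}^\infty\rho_j$. On the other hand,
$$O_{j,j+1}\ge\frac14\int_{I_{j+1}}\rho_j\ge\frac{1-e^{-2}}4\int_{x_j}^\infty\rho_j .$$
The region $x\le x_j$ is treated by reflection. This proves (15).

Now apply Cauchy–Schwarz along the chain of windows, followed by (15) and (13):
$$\sum_{k<l}(l-k)^2O_{kl}(\lambda_k-\lambda_l)^2\le C\sum_jO_{j,j+1}(\lambda_j-\lambda_{j+1})^2\le C|X|^2\le C\sum_{k<l}\int m_{kl}(g_k-g_l)^2 .$$
Together with (12), this gives
$$J(g)\le C\sum_{k<l}D_{kl}^2\int m_{kl}(g_k-g_l)^2 .$$

Apply Lemma 2 with $A_{kl}=D_{kl}^2/(16\beta)$. By (14) we can take $\Theta=1+\sum_{n\ge1}e^{-n^2/4}<3$. Hence $J(g)\le C(\beta/\alpha)\,\mathcal E(g)$, and Lemma 1 completes the proof of Theorem 3(b). ∎

## Appendix B: Three-window model

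Take $u=x^2/4$, $\kappa=1/2$ and centers $-2a,0,2a$, with $a\ge2$. Then $\alpha=\beta=1$. The windows $\pi_-,\pi_0,\pi_+$ are normal with variance one and means $-a,0,a$. Give them the weights $w,\varepsilon,w$, where
$$\varepsilon=\frac{e^{-a^2/2}}a,\qquad w=\frac{1-\varepsilon}2 .$$
If $n(x)$ is the standard normal density, then $\rho_0=\varepsilon n$ and $\rho_\pm=\varepsilon wa\,e^{\pm ax}n$.

Let $f=w(\pi_+-\pi_-)$, which corresponds to a multiple of the free energy difference between the outer windows. Put
$$t=\frac f\rho=q_+-q_-=\frac{2wa\sinh ax}{1+2wa\cosh ax}.$$
Since $t$ is odd, (1) is solved by $\varphi=t/\mu$, where
$$\mu=1-\pi_+(t)=\frac{O_{+0}+2O_{+-}}w .$$
By symmetry $O_{+0}\le\varepsilon/2$. Also,
$$O_{+-}\le\int\frac{\varepsilon wa\,n(x)}{2\cosh ax}\,dx\le\varepsilon w\sqrt{\pi/8}.$$
Hence $\mu\le3\varepsilon$.

In (2) take $g_\pm=0$ and $g_0(x)=x$, which is a limit of admissible functions. As $a\to\infty$, $t$ converges boundedly to $\operatorname{sign}x$, so
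$$V_W\ge\frac\varepsilon{\mu^2}\Big(\int x\,t\,n\Big)^2\ge\frac{2/\pi-o(1)}{9\varepsilon}.$$

For the upper bound on $V_*$, let $G(x)=\int_x^\infty f$. Integration by parts and Cauchy–Schwarz give $V_*\le\int G^2/\rho$. The function $G$ is even. For $x\ge0$ we have $0\le G(x)\le w\,S(x-a)$ and $\rho(x)\ge w\,n(x-a)$, where $S$ is the normal tail function. Thus
$$V_*\le\int_{-a}^\infty\frac{S(y)^2}{n(y)}\,dy\le\sqrt{2\pi}\int_0^ae^{y^2/2}\,dy+O(1)=\frac{\sqrt{2\pi}+o(1)}{\varepsilon a^2}.$$

Since $\ln(1/\varepsilon)\sim a^2/2$, for all large $a$ we obtain
$$\frac{V_W}{V_*}\ge\Big(\frac{2}{9\pi\sqrt{2\pi}}-o(1)\Big)a^2>\frac1{20}\ln\frac1\varepsilon .$$

For equal run lengths, choose $a$ so that $w/\varepsilon$ is an integer, and replace each outer window by that many copies. Then $K=1/\varepsilon$, while $V_W$ and $V_*$ are unchanged. This proves Theorem 3(c). ∎

In this example $\delta=1$ and $\Lambda\le a^2$. The dependence on $\Lambda$ in Theorem 1 therefore also has the correct order.

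Finally, fix a large $a$ and sample the three windows by lazy nearest-neighbor Metropolis chains on a symmetric grid. The test-function bound for $V_W$ and the flow bound for $V_*$ become Riemann sums for the integrals above, up to a common time-scale factor. They converge when the mesh tends to zero and the interval is then enlarged. By Proposition 1, a sufficiently fine and large grid gives
$$\frac{\sigma^2_{\rm WHAM}}{\sigma^2_{\rm dTRAM}}\ge\frac1{40}\ln\frac1{w_{\min}}.$$
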